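# When Is the Age-Based Trajectory Age Optimal? A Spectral Threshold at $\lambda=d^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile agent gathers updates from $n$ equally weighted terminals by always moving to the neighbor with the largest age of information. We ask how well connected the mobility graph must be for this rule to be nearly optimal. Consider $d$-regular graphs whose nontrivial eigenvalues are at most $\lambda$ in absolute value, with $d$ large and $8\sqrt d\le\lambda<d$. We show that the answer is governed by $\theta=\lambda^3/d^2$. If $\theta\le 1/72$, the worst-case ratio to the optimum, over all such graphs and all initial ages, is $1+\Theta(\theta)$ for both peak and average age. If $\theta$ exceeds an absolute constant, there are arbitrarily large such graphs on which, from suitable initial ages, the ratio is at least a fixed power of $n$. We also bound the ratio on irregular graphs in terms of vertex expansion. In particular, the rule is asymptotically optimal from all initial ages, with high probability, on Erdős–Rényi graphs of mean degree $\omega(\log n)$.

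## I. Introduction

A mobile agent that collects measurements from scattered terminals has to decide, slot by slot, whose information to refresh next. Age of information (AoI) [2] scores these decisions by the time that has passed since each terminal's latest update.

Tripathi, Talak and Modiano [1] posed this problem on a general mobility graph and proposed two kinds of trajectories. They bounded the loss of a randomized trajectory by its mixing time. Their *age-based trajectory*, which moves greedily to a neighbor of largest weighted age, needs no planning and came much closer to the optimum in simulations. We ask whether expansion also controls the loss of the age-based trajectory, and how much expansion is needed.

With equal weights, the rule is known in token circulation and robot patrolling as *least recently visited* [3]. Cooper et al. [4] showed that its edge version can take exponential time to cover a graph. Maftuleac et al. [5] and Akash et al. [6] showed the same for the vertex version, on planar graphs of maximum degree three. These examples are long chains of small gadgets, and so are very poor expanders. They already conflict with the proof of the factor-2 guarantee stated in [1, Theorem 8], which treats the rule as a depth-first traversal. That identification is valid on trees but not in general.

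Closest to our upper bounds is work on the same process under the name *robot crawler*. Bonato et al. [7] bound the time to visit every vertex in terms of the maximum degree and the diameter. They, and Davidson and Ganesh [8], also analyze the first pass through an Erdős–Rényi graph from a random initial order. AoI depends instead on the long-run behavior, where the order of the ages is determined by the graph itself. We are not aware of an earlier analysis of this behavior in terms of expansion.

We work with equal weights throughout. We first show that on a graph with vertex expansion $\kappa>1$, as defined in Section II, the rule is within a factor $n^{O(1/(\kappa-1))}$ of optimal, whatever the degrees. This factor tends to one when $\kappa/\log n\to\infty$.

For regular graphs we remove the dependence on $n$. If $\lambda\ge\sqrt d$ and $\theta=\lambda^3/d^2\le1/72$, the factor is at most $1+74\theta$. We then show that $\theta$ is the right parameter. For large $d$ and $8\sqrt d\le\lambda<d$, we construct graphs and initial ages with factor $1+\Omega(\theta)$. Once $\theta$ exceeds a constant, the factor becomes $n^{\varepsilon}$ for some $\varepsilon=\varepsilon(d,\lambda)>0$.

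Thus a constant-factor change of $\lambda$ near $d^{2/3}$ takes the worst case from nearly optimal to polynomially bad. In particular, the factor-2 statement fails even when $\lambda/d$ is arbitrarily small. By contrast, $\lambda\le d/C$ for a large constant $C$ already forces a Hamiltonian cycle [9], and hence the smallest possible optimal age.

Section II gives the model. Sections III and IV contain the upper and lower bounds, and Section V concludes. Longer proofs are in the Appendix.

## II. System Model

The mobility graph $G=(V,E)$ is simple and connected, with $n\ge2$ terminals. We write $N(u)$ for the neighbors of $u$, and $N[X]$ for a set $X$ together with its neighbors. The agent is at $m(t)$ in slot $t$. The ages satisfy $A_i(t+1)=1$ if $m(t)=i$, and $A_i(t+1)=A_i(t)+1$ otherwise. The age-based trajectory is

$$m(t+1)\in\arg\max_{j\in N(m(t))}A_j(t).$$

An *initial state* consists of a starting terminal, positive initial ages and a way of breaking ties. Distinct initial ages can be imitated by equal ones together with a fixed priority order.

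### A. Age Metrics

The average age $A^{\rm ave}$ is the sum over $i$ of the time average of $A_i(t)$. The peak age $A^{\rm p}$ is the sum over $i$ of the mean time between visits to $i$. The age-based trajectory eventually visits every terminal [3]. From then on it is determined by the order of the last visits, so it is eventually periodic and these averages exist.

Its *age ratios* are $A^{\rm ave}/A^{{\rm ave}*}$ and $A^{\rm p}/A^{{\rm p}*}$, where a star denotes the optimum over all trajectories. Our results hold whether or not the optimum may wait in place. By [1, Theorems 3 and 5 and their proofs], every trajectory has $A^{\rm p}\ge n^2$ and $A^{\rm ave}\ge(A^{\rm p}+n)/2$. Hence

$$\text{both age ratios are at most } 2A^{\rm ave}/n^2. \tag{1}$$

### B. Expansion

For $1<\kappa\le n$, call $G$ a *$\kappa$-expander* if

$$\kappa|X||Y|\le(n-|X|)(n-|Y|)$$

whenever $X$ and $Y$ are disjoint and no edge joins them.

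An *$(n,d,\lambda)$-graph* is a $d$-regular graph on $n$ vertices whose adjacency eigenvalues, other than the largest, have absolute value at most $\lambda$. The expander mixing lemma [10] states that such a graph satisfies

$$\Big|e(X,Y)-\tfrac dn|X||Y|\Big|\le\tfrac{\lambda}{n}\sqrt{|X||Y|(n-|X|)(n-|Y|)}.$$

For $\sqrt d\le\lambda<d$ it is therefore a $\kappa$-expander with $\kappa=d^2/\lambda^2$.

We also use Friedman's theorem [11], [12]. For fixed $d\ge3$ and $\delta>0$, a uniformly random $d$-regular graph is an $(n,d,2\sqrt{d-1}+\delta)$-graph with probability tending to one as $n\to\infty$ with $nd$ even.

The *interior* of $R\subseteq V$ is $R^\circ=\{u\in R:N(u)\subseteq R\}$. In a $\kappa$-expander, taking $X=R^\circ$ and $Y=V\setminus R$ gives, for $|R|=xn$,

$$|R^\circ|\le n\,y(x),\qquad y(x)=\frac{x}{x+\kappa(1-x)}. \tag{2}$$

In particular,

$$|R^\circ|\le4|R|/\kappa\qquad\text{if }|R|\le3n/4. \tag{3}$$

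## III. Upper Bounds on Age

### A. Terminals Visited in a Window

A *window* is an interval of slots, and $R[a,t]=\{m(a),\dots,m(t)\}$. If the oldest neighbor has been visited since slot $a$, then so has every neighbor:

$$m(t+1)\in R[a,t]\quad\Longrightarrow\quad N(m(t))\subseteq R[a,t]. \tag{4}$$

This familiar property is all that we use about the rule.

> **Lemma 1.** For $a\le t<t'$, let $R=R[a,t']$, $R_1=R[a,t]$ and $R_2=R[t,t'-1]$. Then
> $$|R_1|+|R_2|\le|R|+|R^\circ|.$$

*Proof.* For each $u\in R_2\setminus R^\circ$, choose $s\in[t,t'-1]$ with $m(s)=u$. By (4), $m(s+1)\notin R[a,s]$. The terminals $m(s+1)$ are therefore distinct and lie in $R\setminus R_1$. ∎

The lengths of the two smaller windows add up to the length of the larger one. This lets us reduce the problem to windows that miss a constant fraction of the graph.

> **Lemma 2.** Let $G$ be a $\kappa$-expander with $\kappa\ge24$, and let $\beta\ge1$. Suppose every window whose visited set $R$ has $|R|\le3n/4$ has length at most $\beta|R|$. Then both age ratios are at most
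> $$\beta\Big(1+\frac{53+2\ln\kappa}{\kappa}\Big).$$

*Proof.* See Appendix A. ∎

### B. General Expanders

> **Theorem 1.** There is an absolute constant $C$ such that, on every $\kappa$-expander and from every initial state, both age ratios are at most $n^{C/(\kappa-1)}$.

*Proof.* See Appendix B. ∎

> **Corollary 1.** Let $G$ be an Erdős–Rényi graph with edge probability $\Delta/n$, where $\Delta/\log n\to\infty$. With probability tending to one, both age ratios are $1+O(\log n/\Delta)$ for all initial states simultaneously.

*Proof.* See Appendix C. ∎

### C. Spectral Expanders

By (4), the agent repeats a terminal within a window only when it leaves an interior terminal. For a visited set of size at most $3n/4$, the interior is a fraction $O(\lambda^2/d^2)$ of it. The next proof shows that the waste exceeds this fraction by at most a factor $O(\lambda)$.

> **Lemma 3.** Let $G$ be an $(n,d,\lambda)$-graph with $\sqrt d\le\lambda<d$, and let $\theta=\lambda^3/d^2$. If a window of $T$ slots visits a set $R$ with $|R|\le3n/4$, then
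> $$T-|R|\le36\,\theta\,T.$$

*Proof.* Put $\kappa=d^2/\lambda^2$ and $X=R^\circ$. Let $c_v$ be the number of visits to $v$ in the window. For $u\in X$, let $\mu_u=\min_{v\in N[u]}c_v\ge1$.

The set $X_j=\{u\in X:\mu_u\ge j\}$ lies in the interior of $\{v:c_v\ge j\}$. Applying (3) and summing over $j\ge1$ gives

$$\sum_{u\in X}\mu_u\le4T/\kappa. \tag{5}$$

By (4), all of $N[u]$ is visited between two uses of the same step $u\to v$. So each step out of $u\in X$ is used at most $\mu_u+1\le2\mu_u$ times.

Call a step a *repeat* if its target was visited earlier in the window. There are $T-|R|$ repeats. Consider a maximal run of consecutive repeats, leaving $u_1,\dots,u_k$ in turn. All of these terminals lie in $X$. The run starts at the first visit to $u_1$ in the window, so different runs start at different terminals.

Sum the inequality $1+\ln z\le z$ over $z=\sqrt{\mu_{u_{i+1}}/\mu_{u_i}}$ for $i<k$. The logarithms telescope, and we get

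$$k\le1+\tfrac12\ln\frac{\mu_{u_1}}{\mu_{u_k}}+\sum_{i<k}\sqrt{\frac{\mu_{u_{i+1}}}{\mu_{u_i}}}\le\mu_{u_1}+\sum_{i<k}\sqrt{\frac{\mu_{u_{i+1}}}{\mu_{u_i}}}.$$

Summing over runs gives

$$T-|R|\le\sum_{u\in X}\mu_u+2\sum_{u\in X}\ \sum_{v\in X\cap N(u)}\sqrt{\mu_u\mu_v}.$$

The double sum is the adjacency quadratic form of a vector supported on $X$. Splitting off the constant eigenvector bounds it by $(\lambda+d|X|/n)\sum_u\mu_u$. By (3), $d|X|/n\le3d/\kappa\le3\lambda$. With (5), we obtain

$$T-|R|\le(1+8\lambda)\,4T/\kappa\le36\,\theta\,T.\qquad∎$$

> **Theorem 2.** Suppose $\lambda\ge\sqrt d$ and $\theta=\lambda^3/d^2\le1/72$. On every $(n,d,\lambda)$-graph and from every initial state, both age ratios are at most $1+74\theta$.

*Proof.* Since $\theta\ge d^{-1/2}$, we have $\lambda\ge72$. Also $24\le\kappa=\lambda/\theta\le\lambda^2$. Hence $53+2\ln\kappa\le53+4\ln\lambda\le\lambda$. By Lemma 3, Lemma 2 applies with $\beta=1/(1-36\theta)$. It gives the bound $(1+\theta)/(1-36\theta)\le1+74\theta$. ∎

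By Friedman's theorem, for large fixed $d$ a random $d$-regular graph has age ratios $1+O(d^{-1/2})$ from all initial states, with probability tending to one.

## IV. Lower Bounds on Age

We now construct a periodic walk that spends much of its time on a few terminals, and then build an expander on which this walk obeys the age-based rule. Throughout this section and Appendices D–F, $d$ exceeds a suitable absolute constant, $8\sqrt d\le\lambda<d$, and

$$r=\lfloor\lambda/8\rfloor,\qquad b=\lfloor\lambda^2/(64d)\rfloor.$$

Thus $r\ge8$, $1\le b\le d/64$ and $br/d\ge\theta/1200$.

### A. Schedules and Modules

A *schedule* is a graph together with a cyclic sequence of walks in it, called *flights*, that visits every vertex. A flight may be a single vertex, and consecutive flights need not be joined by an edge.

The *span* of a step $u\to v$ in a flight is the part of the cyclic sequence from the previous visit to $v$ up to this visit to $u$, inclusive. The step is *legal* if every neighbor of $u$ is visited in its span. This says exactly that $v$ is the oldest neighbor of $u$.

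A vertex is *simple* if it is visited exactly once. A step into a simple vertex is legal whatever edges are present.

> **Definition.** A *module* is a schedule in which all steps are legal and the following hold.
>
> **(M1)** Each flight is either a single simple vertex, called a *port*, or an *inner flight*. An inner flight has at least three entries, of which the first two and the last are simple. Vertices that are not ports are called *inner*.
>
> **(M2)** Each inner vertex has a designated set of $d$ neighbors, its *shield*. The vertices can be ordered so that each inner vertex precedes its shield. Every edge is used by a step or joins a vertex to its shield. Each vertex lies in at most $b$ shields and meets at most $2r+8$ edges used by steps.
>
> **(M3)** If there are $p$ ports, there are at most $p/(r+2)^2$ inner flights.
>
> The *load* $\Lambda$ is the total number of visits divided by $p$.

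Counting shield memberships in a module with $n$ vertices gives $d(n-p)\le bn$, so

$$p\ge(1-b/d)\,n. \tag{6}$$

Almost all vertices are therefore ports, and each port is visited once in $\Lambda p$ slots.

### B. Amplification and Embedding

The examples in [4]–[6] multiply visit frequencies from one gadget to the next. The following lemma achieves a similar multiplication within the limits that expansion imposes.

> **Lemma 4.** There are an absolute constant $c_1>0$ and a number $K=K(d,\lambda)$ with the following property. From any module with $p$ ports and load $\Lambda$, one can construct a module with between $2p$ and $Kp$ ports and with load at least
> $$1+\gamma\Lambda,\qquad\gamma=c_1br/d.$$
> Its numbers of ports and of vertices are even.

*Proof.* The old module is played $r+2$ times per new period, and every $b$ new inner vertices share $d$ new ports. See Appendices D and E. ∎

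> **Lemma 5.** Suppose a module has load $\Lambda$, and its numbers $p$ of ports and $n$ of vertices are even and sufficiently large in terms of $d$. Then there are an $(n,d,\lambda)$-graph and an initial state for which both age ratios are at least $(1-4b/d)\Lambda$.

*Proof.* See Appendix F. ∎

> **Theorem 3.** There are absolute constants $c,C,d_0>0$ such that the following holds whenever $d\ge d_0$ and $8\sqrt d\le\lambda<d$. Put $\theta=\lambda^3/d^2$.
>
> 1. There are arbitrarily large $(n,d,\lambda)$-graphs, and initial states on them, for which both age ratios are at least $1+c\theta$.
> 2. If $\theta\ge C$, they can be chosen so that both age ratios are at least $n^{\varepsilon}$, where $\varepsilon=\varepsilon(d,\lambda)>0$.

*Proof.* A single port is a module of load one. Applying Lemma 4 to it $J$ times gives a module with between $2^J$ and $K^J$ ports and with load at least $1+\gamma+\dots+\gamma^J$. Lemma 5 applies for all large $J$.

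Choose $d_0$ so that $c_1r\ge10$. Then $(1-4b/d)(1+\gamma)\ge1+\gamma/2$. Since $\gamma\ge c_1\theta/1200$, this proves the first part.

If $\theta\ge2400/c_1$, then $\gamma\ge2$, and the ratios are at least $2^J$. By (6), $n\le2K^J\le(2K)^J$. The second part follows with $\varepsilon=1/\log_2(2K)$. ∎

By Theorem 1, the ratios cannot grow faster than a power of $n$ when $d$ and $\lambda<d$ are fixed.

## V. Conclusion

For equal weights and large degree, the worst-case performance of the age-based trajectory on spectral expanders changes at $\lambda=\Theta(d^{2/3})$. Below this threshold, down to $\lambda=8\sqrt d$, its relative excess in peak and average age is $\Theta(\lambda^3/d^2)$. Above it, the loss can be a power of the network size.

We have not determined that power or the critical constant. Unequal weights remain open. So does an explanation of the good performance observed in [1] on geometric graphs, grids and rings, whose expansion is too weak for our bounds to be useful.

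## References

[1] V. Tripathi, R. Talak and E. Modiano, "Age optimal information gathering and dissemination on graphs," *IEEE INFOCOM*, 2019; arXiv:1901.02178.

[2] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] N. Malpani, Y. Chen, N. H. Vaidya and J. L. Welch, "Distributed token circulation in mobile ad hoc networks," *IEEE Trans. Mobile Computing* 4(2), 2005.

[4] C. Cooper, D. Ilcinkas, R. Klasing and A. Kosowski, "Derandomizing random walks in undirected graphs using locally fair exploration strategies," *Distributed Computing* 24(2), 2011.

[5] D. Maftuleac et al., "Local policies for efficiently patrolling a triangulated region by a robot swarm," *IEEE ICRA*, 2015; arXiv:1410.2295.

[6] A. K. Akash et al., "Lower bounds for graph exploration using local policies," arXiv:1603.05944.

[7] A. Bonato et al., "The robot crawler number of a graph," *Algorithms and Models for the Web Graph (WAW)*, 2015.

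[8] A. Davidson and A. Ganesh, "The robot crawler model on complete k-partite and Erdős–Rényi random graphs," *WAW*, 2019.

[9] N. Draganić, R. Montgomery, D. Munhá Correia, A. Pokrovskiy and B. Sudakov, "Hamiltonicity of expanders: optimal bounds and applications," arXiv:2402.06603.

[10] M. Krivelevich and B. Sudakov, "Pseudo-random graphs," in *More Sets, Graphs and Numbers*, Springer, 2006.

[11] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.* 195, 2008.

[12] C. Bordenave, "A new proof of Friedman's second eigenvalue theorem and its extension to random lifts," *Ann. Sci. Éc. Norm. Supér.* 53, 2020.

## Appendix

### A. Proof of Lemma 2

We start with two facts valid for every $\kappa>1$. For $0\le x<1$, let $\sigma(x)\le\infty$ be the least $T$ such that every window of $T$ slots visits more than $xn$ terminals. Thus $\sigma(x)=1$ for $x<1/n$.

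The function $\varphi(x)=(x+y(x))/2$ is increasing. If a window of $2\sigma(\varphi(x))$ slots visits $x'n$ terminals, Lemma 1 and (2) give $\varphi(x')>\varphi(x)$. Hence

$$\sigma(x)\le2\sigma(\varphi(x)). \tag{7}$$

At all sufficiently late times, the $(k+1)$th smallest age is at most $\sigma(k/n)$. Hence

$$A^{\rm ave}\le\sum_{k=0}^{n-1}\sigma(k/n). \tag{8}$$

Now assume the hypotheses of the lemma. They give $\sigma(x)\le\beta(xn+1)$ for $x\le3/4$. Write $s=1-x$.

If $s\ge2/\kappa$, then $y(x)\le1/(\kappa s)\le1/2$, so $\varphi(x)\le3/4$. By (7),

$$\sigma(x)\le\beta\Big(xn+\frac n{\kappa s}+2\Big)\le3\beta n. \tag{9}$$

If $s<2/\kappa$, then

$$1-\varphi(x)\ge\frac{\kappa s}{2(x+\kappa s)}\ge\frac{\kappa s}{6}\ge4s.$$

At most $\lceil\log_4(2/(\kappa s))\rceil$ applications of (7) therefore bring us to the previous case, so

$$\sigma(x)\le6\beta n\sqrt{2/(\kappa s)}. \tag{10}$$

Put $s=i/n$ in (8), for $1\le i\le n$. By (10), the terms with $i<2n/\kappa$ sum to at most $24\beta n^2/\kappa$. By (9), the others sum to at most

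$$\beta\Big(\frac{n(n-1)}2+\frac{n^2}\kappa(1+\ln\kappa)+2n\Big).$$

The lemma follows from (1) and $\kappa\le n$. ∎

### B. Proof of Theorem 1

First let $\kappa\ge24$, and put $q=1+4/\kappa$. We claim that a window of $T$ slots with visited set of size $|R|\le3n/4$ satisfies

$$T\le q^{\lceil\log_2T\rceil}|R|.$$

This is clear for $T=1$. For $T\ge2$, apply Lemma 1 with windows of lengths $\lceil T/2\rceil$ and $\lfloor T/2\rfloor$. By (3), $|R_1|+|R_2|\le q|R|$, and the claim follows by induction.

As $q\le7/6$, the claim gives $T\le n\sqrt T$, so $T\le n^2$. Lemma 2 now applies with $\beta=q^{2\log_2n+1}$ and bounds the ratios by $\exp(O(\log n/\kappa))$.

Next let $\kappa<24$. Write $o(x)=x/(1-x)$, so that $o(y(x))=o(x)/\kappa$. Then $o(\varphi(x))$ is the weighted mean of $o(x)$ and $o(x)/\kappa$, with weights $1-x$ and $1-y(x)\ge1-x$. Hence

$$o(\varphi(x))\le\frac{\kappa+1}{2\kappa}\,o(x)\le2^{-(\kappa-1)/25}\,o(x).$$

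For $x\le1-1/n$ we have $o(x)<n$. After $\lceil50\log_2n/(\kappa-1)\rceil$ iterations of $\varphi$, the argument is below $1/n$. So (7) gives $\sigma(x)\le2n^{50/(\kappa-1)}$. By (8) and (1), the ratios are at most $2n^{50/(\kappa-1)}\le n^{73/(\kappa-1)}$. ∎

### C. Proof of Corollary 1

By Theorem 1, it suffices to show that $G$ is a $\kappa$-expander with $\kappa=\Delta/32$. Put $\pi=\Delta/n$. Except with probability at most $3^ne^{-2n}$, all disjoint $X,Y$ with no edge between them satisfy $\pi|X||Y|<2n$.

Suppose such a pair violates expansion, with $a=|X|\le|Y|=n-u$. Then $\kappa a(n-u)>nu/2$. It follows that $u<4\kappa/\pi=n/8$, hence $\pi a<3$. It also follows that $u<\Delta a/16$.

The set $X$ has at most $u$ outside neighbors. For fixed $X$ with $a\le n/2$ and $\pi a<3$, their number is binomial with mean $(n-a)(1-(1-\pi)^a)\ge\Delta a/8$. By the Chernoff bound, the probability that some such $X$ has fewer than $\Delta a/16$ is at most $\sum_{a\ge1}n^ae^{-\Delta a/64}=o(1)$. ∎

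### D. Completing a Schedule

The difficulty in an undirected graph is that a vertex used to enter or leave a flight becomes a neighbor, which may later be old enough to divert the agent. This appendix resolves that difficulty with a bounded number of inner vertices per flight. We picture flights as distinct points on an oriented circle of length one.

> **Lemma 6.** Let $(t_0,t_1,t_2)$ and $(t_{21},t_{22},t_{23})$ each be three distinct points in cyclic order. There are distinct points $t_3,\dots,t_{20}$, avoiding any given finite set, such that $t_{i+2}$ lies in the open arc from $t_{i-1}$ to $t_i$ for $1\le i\le21$.

*Proof.* We choose 23 positive increments from each point to the next. It suffices that any two consecutive increments sum to less than one, and any three to more than one. The first two, $a,a'$, and the last two, $c,c'$, are prescribed, with $a+a'<1$ and $c+c'<1$. The total is prescribed modulo one.

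Let $[x]$ stand for the three increments $x,\ 1-x-\delta,\ x$. For small $\delta>0$ and $z\in[1/12,5/12]$, take

$$a,\ [a'],\ [2\delta],\ [z],\ [z],\ [z],\ [2\delta],\ [c],\ c'.$$

All increments exceed $\delta$, and consecutive pairs sum to less than one. Any three consecutive increments include a pair with sum $1-\delta$, so they sum to more than one. Varying $z$ gives every total modulo one. The inequalities are strict, so the intermediate points can be perturbed as required. ∎

A *draft* is a schedule with all steps legal, in which every flight begins and ends at an *anchored* vertex. An anchored vertex $v$ comes with a point $a_v$ between flights such that:

- **(A1)** The first visit to $v$ after $a_v$ begins a flight.
- **(A2)** The span of every step out of $v$ contains $a_v$.
- **(A3)** Starting from $a_v$, every neighbor of $v$ is visited before the first visit to $v$ that ends a flight.

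> **Lemma 7.** A draft with $F$ flights can be enlarged to a schedule that has all steps legal and satisfies (M1), such that:
>
> - The ports are new vertices, and there are at most $C_1dF$ of them, for an absolute constant $C_1$. There are no more inner flights than ports.
> - The ports are partitioned into shields, one for each anchored vertex and one for each new inner vertex. Every new edge is used by a step or joins a vertex to its shield.
> - Each new vertex is visited at most twice. Each anchored vertex gains one visit. The other old vertices gain no visits and no neighbors.

*Proof.* By (A1), there are at most $F$ anchored vertices. We proceed in four stages, adding the edges needed for steps and shields as we go.

*1) Marks.* Replace the points $a_v$ by disjoint short arcs containing no flights. At the start of the arc of $v$, insert the flight $(v)$, called its *closing visit*.

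An *exit* of $v$ is an old flight that ends at $v$. An *entry* of $v$ is a flight that begins at $v$, including the closing visit but excluding the flight in (A1). After the closing visit, place one mark for each exit of $v$, in the order in which the exits follow $a_v$. Then place one mark for each entry of $v$.

In total there are $F$ exits and $F$ entries. Pair them arbitrarily.

*2) Relays.* Suppose an entry of $v$ is paired with an exit of $w$. Choose points as follows.

- $t_1$ is the entry, $t_2$ is its mark, and $t_0$ is the last flight before $t_1$ that visits $v$.
- $t_{22}$ is the exit, $t_{21}$ is its mark, and $t_{23}$ is the closing visit of $w$.

Both triples are in cyclic order. For the first, this is because the entry is not the first visit to $v$ after its mark.

Apply Lemma 6, and introduce new vertices $x_1,\dots,x_{21}$, called *relays*. Prepend $x_1$ to the entry, append $x_{21}$ to the exit, and place a flight $(x_i,x_{i-1})$ at $t_i$ for $2\le i\le21$. With $x_0=v$ and $x_{22}=w$, the step $x_i\to x_{i-1}$ occurs at $t_i$ for $1\le i\le22$.

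*3) Ends of flights.* Each anchored vertex or relay $x$ now ends exactly one flight, and every flight ends in this way. Append a new vertex $q_x$ to that flight. Also insert the flight $(q_x)$, followed by $d$ new ports forming the shield of $x$. If $x$ is anchored, insert these at the end of its arc. If $x$ is a relay, insert them immediately before the flight that $x$ begins.

*4) Wrapping.* Replace every flight $W$ that is not a port by $(e,z,W,f)$, with new simple vertices $e,z,f$. Give each of these a shield of new ports, placed immediately before the flight. Give each $q_x$ a shield of new ports, placed anywhere between flights.

Property (M1) and the counts in the statement are immediate. It remains to check legality.

Steps out of a vertex $e$ or $q_x$ enter simple vertices. The span of a step out of $z$ contains its shield and the preceding $e$.

The span of $x\to q_x$ starts at the other visit to $q_x$. It contains the shield of $x$, every visit to $x$, and the visits adjacent to those. If $x$ is anchored, it also contains all old flights. So it contains a visit to every neighbor of $x$.

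For a relay $x_i$, the span of $x_i\to x_{i-1}$ runs from $t_{i-1}$ to $t_i$. It contains $t_{i+2}$, where $x_{i+1}$ is visited. The remaining neighbors of $x_i$ are $q_{x_i}$, its shield and its predecessor $z$. These are visited just before the step.

Old steps keep the starting points of their spans. Indeed, by (A1), the visit to $v$ that follows its closing visit is not the target of an old step. Thus only new neighbors of anchored vertices need checking. By (A2), the span of an old step out of $v$ contains the whole arc of $v$ and the first visit to $v$ after it. The adjacent relays are visited at the marks, $q_v$ and the shield are visited in the arc, and $z$ precedes that first visit.

Finally, consider the step from $v$ to a relay at an exit. Its span starts at the mark of that exit. Relays for later exits are visited at their marks, and relays for earlier exits are visited at those exits. The span also contains the entry marks, $q_v$, the shield and $z$. It contains every old neighbor by (A3). ∎

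### E. Proof of Lemma 4

Let $M$ be the given module, and put $k=r+2$.

*1) A schedule with many repeated visits.* Take a complete ordered $r$-ary tree of height $r$. Give each node $\nu$ an ordered block $B_\nu$ of new vertices. Its size is one at a leaf and $(r+1)^{h-1}$ at height $h\ge1$. By induction, the blocks in a subtree of height $h$ contain $(r+1)^h$ vertices. So $|B_\nu|$ equals the number of vertices in the subtree of any one child of $\nu$.

Let $U$ be the union of the blocks. Call nodes other than the root and the leaves, and the vertices in their blocks, *middle*. The leaves account for $r^r\le|U|/2$ vertices and the root for $|U|/(r+1)$. So at least $|U|/3$ vertices are middle.

Each $u\in B_\nu$ begins a flight $L(u)$, which continues through one vertex in the block of each successive ancestor of $\nu$. Define the sequence $\mathrm{Run}(\nu)$ to consist of:

1. the single-vertex flights $(u)$ for $u\in B_\nu$, if $\nu$ is middle;
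2. the single-vertex flights for all vertices in the blocks of the children of $\nu$;
3. the flights $L(u)$ for $u\in B_\nu$, in order;
4. $\mathrm{Run}(\nu')$ for each child $\nu'$, in order.

For each child $\nu'$ of $\nu$, route the $j$th flight of the form $L(\cdot)$ in $\mathrm{Run}(\nu')$ through the $j$th vertex of $B_\nu$. A non-leaf block is then swept $r+1$ times in the same order: once in part 3 and once for each child.

Use $\mathrm{Run}(\text{root})$ as the cyclic sequence, with the edges that its steps use. Take $p$ disjoint copies of this graph, writing $u_1,\dots,u_p$ for the copies of $u$. Replace each flight by its $p$ copies, in order.

*2) Inserting the old module.* Number the ports of $M$ in cyclic order. For every middle vertex $u$, take a copy of $M$ and identify its $i$th port with $u_i$.

Before copying, $u$ lay on its flight in part 1 and on $r+1$ flights $L(\cdot)$. For each of these $k$ flights, insert after its $i$th copy the inner flights of $M$ that lie between port $i$ and the next port. In this way the copy of $M$ is played through $k$ full periods.

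For each inner flight $(e,\dots,f)$ of each copy of $M$, introduce new vertices $w_j$, $j\in\mathbb Z_k$. Replace the $j$th repetition of the flight by the $k$ flights

$$(w_j,e,\dots,f,w_{j+1}),\quad(w_{j+2}),\ (w_{j+3}),\ \dots,\ (w_{j+k}). \tag{11}$$

Thus each $w_j$ has exactly two neighbors, $e$ and $f$.

*3) All steps are legal.* Consider $u_i\to v_i$, where $u\in B_\nu$ and $v$ is in the parent block. The previous visit to $v_i$ was in the preceding sweep of that block, before $\mathrm{Run}(\nu)$ began. Every other vertex in the $i$th copy of the parent block has been visited since. The span also contains parts 1 and 2 of $\mathrm{Run}(\nu)$. These visit the whole copy of $M$ attached to $u$, if there is one, and all child blocks. This accounts for every neighbor of $u_i$.

Steps inherited from $M$ remain legal with respect to their old neighbors. Among the inner vertices of $M$, only the ends $e$ and $f$ of flights have new neighbors. In repetition $j$ of (11):

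- The step out of $e$ enters a vertex that was simple in $M$. Its span starts within repetition $j-1$ and contains all of the $w$'s.
- The span of $w_j\to e$ starts at $e$ in repetition $j-1$ and contains $f$.
- The span of $f\to w_{j+1}$ starts at the first single-vertex flight of repetition $j-1$. It contains all of the $w$'s and a full period of $M$.

*4) The schedule is a draft.* We anchor all the vertices $u_i$ and $w_j$. Every flight begins and ends at one of these.

For $u$ in a non-root block $B_\nu$, anchor $u_i$ immediately before the $i$th copy of $L(u)$. Then (A1) is clear. Every step out of $u_i$ occurs in $\mathrm{Run}(\nu)$ after the anchor, and its span starts before $\mathrm{Run}(\nu)$, which gives (A2). The flights ending at $u_i$ are its single-vertex flights, and none of them occurs in the rest of $\mathrm{Run}(\nu)$. All neighbors of $u_i$ are visited there, since for middle $u$ at least $r$ full periods of $M$ remain. This gives (A3).

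For $u$ in the root block, anchor $u_i$ at the start of $\mathrm{Run}(\text{root})$. Its first visit is a single-vertex flight, and no step leaves it. All its neighbors are visited earlier, in part 2.

Anchor $w_j$ immediately before repetition $j$. That flight begins at $w_j$, visits both of its neighbors and ends elsewhere. The span of $w_j\to e$ contains the anchor.

*5) Completing and sharing ports.* There are at most $3|U|p$ flights from stage 1. By (M3), each copy of $M$ contributes at most $p$ flights of the form (11). So $F\le4|U|p$. The plays of $M$ alone account for at least $|U|r\Lambda p/3$ visits.

Apply Lemma 7. All of these visits are now to inner vertices, and the number $p_1$ of ports satisfies $p\le p_1\le4C_1d|U|p$.

Take $N=2k^2$ groups, each consisting of $b$ copies of the completed schedule. Within each group, identify corresponding ports. In the cyclic sequence, replace each port by its $N$ copies, and replace each inner flight by the concatenation of its $Nb$ copies.

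Every copy sees its own visits in the original order. The joining edges meet only former first and last vertices of flights, and all steps out of those enter simple vertices. So all steps remain legal, and (M1) holds. There are $Np_1$ ports and at most $p_1$ inner flights, which gives (M3).

For (M2), order the inner vertices of the copies of $M$ first, in their old order, then the other inner vertices, then the ports. New ports lie in exactly $b$ shields, and other shield memberships are inherited from $M$. Each $u_i$ and $w_j$ is visited at most $r+4$ times, so it meets at most $2r+8$ edges used by steps. Each old $e$ or $f$ meets $r+3$ such edges, and each vertex added by Lemma 7 meets at most four. The remaining counts are unchanged.

The load is at least

$$1+\frac{b\,|U|r\Lambda p/3}{4C_1d|U|p}=1+\frac{br}{12C_1d}\,\Lambda.$$

The numbers of ports and vertices are multiples of $N$, hence even. The lemma holds with $c_1=1/(12C_1)$ and $K=4NC_1d|U|$. ∎

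### F. Proof of Lemma 5

*1) The walk.* Join the end of each flight to the start of the next, and add a cycle through the ports. Call these edges, together with those used by steps, *route edges*. Each vertex meets at most $2r+8$ route edges, and each port at most four.

The flights now form a closed walk of length $\Lambda p$. The added edges meet only ports and ends of flights, and all steps out of those enter simple vertices. So every step of the walk is legal. This remains true if we delete edges that the walk does not use, or add any edges between ports.

*2) The degrees.* Process the inner vertices in the order given by (M2). When $v$ is reached, all $d$ edges to its shield are present, so its degree is between $d$ and $d+b+2r+8$. Delete non-route edges to its shield until its degree is $d$. This is possible because $b+4r+16\le d$, and it does not affect vertices already processed.

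Each port now has degree at most $b+4$. By Friedman's theorem, there is a $(d-b-5)$-regular graph $G_0$ on the ports whose nontrivial eigenvalues are at most $2\sqrt d$ in absolute value. Add those of its edges that are not yet present. Each port then lacks between $1$ and $b+5$ edges.

Add a largest possible set of further edges between ports, keeping the graph simple and all degrees at most $d$. Suppose some port is still deficient. The deficient ports are pairwise adjacent, so there are at most $d$ of them. The total deficiency is even. Hence there are deficient ports $x,x'$, where $x=x'$ is allowed if that port lacks at least two edges.

Every non-deficient port meets one of the further edges. For large $p$, some further edge $yy'$ therefore avoids $N[x]\cup N[x']$. Replacing it by $xy$ and $x'y'$ contradicts maximality. So the resulting graph $G$ is $d$-regular.

*3) The spectrum.* The matrix recording shield membership has row sums at most $d$ and column sums at most $b$. The adjacency matrix of the shield edges thus has norm at most $2\sqrt{bd}$. The route edges and the further edges contribute at most their maximum degrees. The adjacency matrix of $G$ therefore differs from a rank-one matrix by a matrix of norm at most

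$$2\sqrt d+2\sqrt{bd}+(2r+8)+(b+5)\le\tfrac34\lambda+\tfrac1{64}\lambda+13\le\lambda.$$

Since $\lambda<d$, $G$ is a connected $(n,d,\lambda)$-graph.

*4) The age.* Start with the ages that the closed walk itself produces. Every step is legal, so the age-based trajectory repeats this walk forever. Each port is visited once every $\Lambda p$ slots, giving

$$A^{\rm p}\ge\Lambda p^2,\qquad A^{\rm ave}\ge\Lambda p^2/2.$$

For comparison, follow the cycle through the ports, and reach the other vertices by depth-first detours along a spanning forest rooted at the ports. This closed walk has length $Q=2n-p$. Hence $A^{{\rm p}*}\le nQ$ and $A^{{\rm ave}*}\le n(Q+1)/2$. By (6) and $1/n\le b/d$, both age ratios are at least

$$\frac{\Lambda p^2}{n(Q+1)}\ge\Lambda\,\frac{(1-b/d)^2}{1+2b/d}\ge(1-4b/d)\,\Lambda.\qquad∎$$
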